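\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\ii}[1]{\mathit{#1}}
\newcommand{\no}{\ii{not}\;}
\newcommand{\lar}{\leftarrow}
\newcommand{\tc}{\ii{tc}}
\newcommand{\Def}{\ii{Def}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\begin{document}

\title{Tight Definitions of Transitive Closure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The usual definition of transitive closure is tight when the given relation
has no infinite walks, but one cycle can give its completion unintended
models. We ask how far this restriction can be relaxed by rewriting the
definition, without function symbols or an order on the constants, while
keeping exactly one answer set for every relation, finite or infinite.
For every $k\ge2$ we construct a definition with binary predicates and three
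variables per rule that is tight on its answer set whenever every infinite
walk eventually uses only arcs lying on cycles of length at most $k$.
For finite relations of this kind, which include all finite undirected
graphs, its completion has exactly one model. It uses $O(\log\log k)$
predicates, which is optimal for binary predicates and any fixed number of
variables. For tightness on the answer set for all relations, arity three and
four variables are both necessary, and together they are sufficient. The lower
bounds make use of infinite relations.
\end{abstract}

\section{Introduction}

This note concerns the conditions under which transitive closure can be
defined by a tight logic program. For tight programs, answer sets coincide
with the models of the completion \citep{cla78,fag94}. \citet{erd03} extended
this fact to programs with nested expressions, and applied it to the program
$\Def$:
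\[
\begin{array}{l}
\tc(x,y)\lar p(x,y)\\
\tc(x,y)\lar p(x,v),\tc(v,y).
\end{array}
\]
Their Theorem~2 gives three conditions under which adding $\Def$ to a program
preserves tightness. Condition~(ii) of that theorem says that $p$ has no
infinite walks. For finite relations, it prohibits cycles.

For $\Def$ itself such a condition is needed. Take the constants $1,2,3$ and
the facts $p(1,2)$, $p(2,1)$. The completion has a model containing
$\tc(1,3)$ and $\tc(2,3)$, because each of these atoms supports the other.
But $\Def$ is only one way to define transitive closure. It has two features
that we would like any replacement to share. It has exactly one answer set for
every relation $p$, so that it introduces no duplicate solutions. And it has
binary predicates and three variables per rule, so that grounding over $n$
constants produces $O(n^2)$ atoms and $O(n^3)$ rules. How far can
condition~(ii) be weakened by a program with these features?

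We show that cycles can be allowed, provided that every arc lying on a cycle
also lies on a short one (Theorem~\ref{upper}). In particular, all symmetric
relations can be handled by a single program. A consequence is that, on
finite undirected graphs, transitive closure is a component of the unique
solution of a three-variable first-order sentence with binary predicates.
We show also that the bound $k$ on the length of the short cycles cannot be
removed, and that the number of binary predicates required grows as
$\log\log k$ (Theorem~\ref{lower}). This lower bound is for programs that, like
$\Def$, are correct on infinite relations as well as finite ones.

There are several general methods for eliminating unintended models of the
completion. Loop formulas \citep{lin04} can be exponentially many. The
translation of \citet{jan06} preserves the number of models, but it attaches
binary counters to ground atoms, which costs a factor of $\log n$. Ordered
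completion \citep{asu12} works with variables; for $\Def$ it introduces a
predicate of arity four. Local tightness \citep{fan24} does not cover $\Def$
on cyclic inputs; see \citet{heu25}, who also treats derivation order by
integers. \citet{kun90} proved that, under the completion semantics, transitive
closure has no strict definition without function symbols.

The closest positive result is due to \citet{kol90}: on finite structures,
every fixpoint query is a component of the unique solution of a first-order
sentence. It is based on stage comparison \citep{mos74}, which for transitive
closure gives a ternary predicate and four variables
(Proposition~\ref{four} below). Connectivity can be certified by binary
predicates if we guess a spanning tree or a linear order, but then uniqueness
is lost. The closest negative result is the arity hierarchy of \citet{gro96},
which covers implicit definitions. From that work we take the idea of applying
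a definition to a highly homogeneous structure. A difference between directed
and undirected reachability was found, in another setting, by \citet{ajt90}.

Section~\ref{sec:review} reviews terminology. The construction is described in
Section~\ref{sec:short} and illustrated in Section~\ref{sec:example}. The
lower bounds are stated in Section~\ref{sec:long}. All proofs are collected in
Section~\ref{sec:proofs}.

\section{Programs and Definitions}\label{sec:review}

We use the language of \citet{erd03}, which is the nondisjunctive part of the
language of \citet{lif99}. The head of a rule is a literal or is empty. The
body is built from literals, $\top$ and $\bot$ by conjunction~(,),
disjunction~(;) and $\ii{not}$. All sets of literals below are consistent.

A set $X$ is \emph{closed} under a program $\Pi$ if it contains the head of
every rule whose body it satisfies; in particular, it satisfies the body of no
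constraint. It is \emph{supported} by $\Pi$ if each of its elements is the
head of such a rule. The \emph{reduct} $\Pi^X$ is obtained by replacing each
outermost subformula $\no F$ by its truth value in $X$. The set $X$ is an
\emph{answer set} if it is minimal among the sets closed under $\Pi^X$.

A literal $L\in X$ is a \emph{parent} of $L'\in X$ if some rule with the head
$L'$ has a body that is satisfied by $X$ and contains $L$ outside the scope of
$\ii{not}$. The transitive closure of this relation is the \emph{ancestor}
relation. The program is \emph{tight on} $X$ if there is no infinite sequence
in which every term is followed by a parent of it.

We need three facts from \citet[Propositions 1 and 2, Theorem 1]{erd03}.
Every answer set is closed and supported. For a finite program without
classical negation, the closed and supported sets are the models of the
completion. Finally, a closed and supported set on which the program is tight
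is an answer set. We refer to the last fact as Fages' theorem.

A \emph{schematic program} is a finite set of rules whose atoms are predicate
symbols applied to variables. A rule may carry conditions $x\ne y$ on the
variables that occur in its atoms. If $\Delta$ is a schematic program and $R$
is a binary relation on a nonempty set $C$, then $\Delta[R]$ consists of the
ground instances of $\Delta$ over $C$ and the facts $p(x,y)$ for
$(x,y)\in R$. We call $\Delta$ a \emph{definition of transitive closure}, or
simply a \emph{definition}, if $p$ does not occur in the heads of its rules
and, for all $C$ and $R$,
\begin{itemize}
\item $\Delta[R]$ has exactly one answer set, and
\item the extent of $\tc$ in that set is the transitive closure $R^+$ of $R$.
\end{itemize}
For instance, $\Def$ is a definition. Predicates other than $p$ and $\tc$ are
\emph{auxiliary}.

\section{Relations with Short Cycles}\label{sec:short}

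Let $k\ge2$. An arc of $R$ is \emph{$k$-cyclic} if it lies on a cycle of length
at most $k$. The relation $R$ is \emph{$k$-cyclic} if all its arcs are. It is
\emph{$k$-founded} if every infinite walk $x_0Rx_1Rx_2\cdots$ uses only
$k$-cyclic arcs from some point on.

Relations satisfying condition~(ii) are $k$-founded, and so are $k$-cyclic
relations. Symmetric relations are $2$-cyclic. A finite relation is
$k$-founded iff every arc that lies on a cycle is $k$-cyclic.

Our program $\Def_k$ has three parts. The first part finds short cycles by
repeated squaring. Let $H=2^b-1$, where $b$ is the least integer for which
$2^{H-1}\ge k$. Read the truth values of atoms $a_1(x,y),\dots,a_b(x,y)$ as
the binary digits of a number $\nu(x,y)\le H$. A condition on $\nu(x,y)$ in
square brackets stands for a formula in these atoms that expresses it. The
rules, for $1\le i\le b$ and $0<j<H$, are
\begin{equation}\label{near}
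\begin{array}{l}
a_i(x,y)\lar\no\no a_i(x,y)\\
\lar p(x,y),[\nu(x,y)>0]\\
\lar[\nu(x,z)<j],[\nu(z,y)<j],[\nu(x,y)>j]\\
\ii{ok}(x,y)\lar p(x,y);[\nu(x,y)=H]\\
\ii{ok}(x,y)\lar[\nu(x,z)<j],[\nu(z,y)<j],[\nu(x,y)=j]\\
\lar\no\ii{ok}(x,y)\\
s(x,y)\lar[\nu(x,y)<H],[\nu(y,x)<H]\qquad(x\ne y).
\end{array}
\end{equation}
Thus $s$ is meant to be the undirected graph in which two constants are
adjacent if each can be reached from the other in at most $2^{H-1}$ arcs.

The second part is the main one. It defines the connectivity relation $e$ of
the graph $s$. The indices $i,j,l$ range over the residues modulo~$33$, and
$\|i\|$ is the least absolute value of an integer congruent to $i$. In this
part, distinct variables are required to have distinct values. The rules
\begin{equation}\label{label}
\begin{array}{ll}
c_i(x,y)\lar\no\no c_i(x,y)\\
\lar c_i(x,y),c_j(x,y)&(i\ne j)\\
\lar c_i(x,y),\no c_i(y,x)\\
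\multicolumn{2}{l}{\lar c_i(x,z),c_j(z,y),\no(c_0(x,y);\dots;c_{32}(x,y))}\\
\lar s(x,y),\no(s(y,x),c_0(x,y))\\
\lar s(x,z),c_i(x,y),c_j(z,y)&(\|i-j\|>1)\\
\lar c_i(x,y),c_j(x,z),c_l(z,y)&(\|i-j\|\ge5,\ \|l-i\|>1,\ \|l-j\|>1)
\end{array}
\end{equation}
choose labels for some pairs, and the rules
\begin{equation}\label{conn}
\begin{array}{l}
e(x,y)\lar s(x,y)\\
e(x,y)\lar c_i(x,y),c_{i-1}(z,y),(s(x,z);c_{i-4}(x,z);c_{i-5}(x,z)),e(z,y)\\
\lar c_i(x,y),\no e(x,y)
\end{array}
\end{equation}
use the labels to direct the recursion.

The third part applies the idea of $\Def$ to the arcs between components:
\begin{equation}\label{top}
\begin{array}{l}
\tc(x,y)\lar f(x,y)\\
\tc(x,y)\lar e(x,z),f(z,y)\\
f(x,y)\lar p(x,y)\\
f(x,y)\lar p(x,z),\no e(x,z),\tc(z,y)\qquad(x\ne z).
\end{array}
\end{equation}
Program $\Def_k$ consists of (\ref{near})--(\ref{top}). It has at most three
variables per rule and $\log_2\log_2k+O(1)$ predicates, all binary.

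\begin{thm}\label{upper}
For every $k\ge2$, $\Def_k$ is a definition of transitive closure.
Furthermore, for any relation $R$ on a set $C$:
\begin{enumerate}
\item[(a)] If $R$ is $k$-founded then $\Def_k[R]$ is tight on its answer set.
If, in addition, $C$ is finite, then that answer set is the only model of the
completion.
\item[(b)] If $R$ is $k$-cyclic and $C$ is finite then $\Def_k[R]$ is tight on
every closed set in which the extent of $p$ is $R$.
\end{enumerate}
\end{thm}

Like $\Def$, this definition can be added to a program that describes $p$.

\begin{cor}\label{modular}
Let $C$ be finite, and let $\Pi$ be a program that contains no auxiliary
predicates of $\Def_k$ and has no $\tc$-atoms in the heads of its rules. Let
$X$ be closed under and supported by $\Pi\cup\Def_k$. Assume that
\begin{enumerate}
\item[(i)] $\Pi$ is tight on $X$,
\item[(ii$_k$)] the extent of $p$ in $X$ is $k$-founded, and
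\item[(iii)] no $\tc$-atom is an ancestor of a $p$-atom relative to $\Pi$
and $X$.
\end{enumerate}
Then $\Pi\cup\Def_k$ is tight on $X$, the set $X$ is an answer set for it,
and the extent of $\tc$ in $X$ is the transitive closure of the extent of $p$.
\end{cor}

\section{Example: An Undirected Cycle}\label{sec:example}

Let $s$ be an undirected cycle with the vertices $0,\dots,27$. A unique answer
set is invariant under rotations, so it cannot single out a root or a spanning
tree. Our program records the approximate logarithms of distances instead.
Define
\[
t_n=1\quad(n\le0),\qquad t_n=t_{n-1}+t_{n-4}\quad(n>0),
\]
so that $t_0,t_1,\dots$ is $1,2,3,4,5,7,10,14,\dots$. In any undirected graph,
the \emph{level} $\ell(x,y)$ of two distinct connected vertices is the least
$n\ge0$ such that their distance is at most $t_n$. The intended label of the
pair is its level modulo~$33$.

In the example, $\ell(14,0)=7$, and $e(14,0)$ can be derived along the
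sequence
\[
14,\ 10,\ 7,\ 5,\ 4,\ 3,\ 2,\ 1.
\]
Each move lowers the level relative to $0$ by one. The first three moves are
jumps of levels $3$, $2$ and $1$, and the others follow edges.

In a large graph the labels wrap around, and it may seem that such a sequence
could return to its starting point. The last constraint in (\ref{label})
prevents this. It prohibits triangles whose three labels are far apart, much
as the edge colourings of \citet{gal67} prohibit triangles with three
different colours. If two sides of a triangle have very different labels, then
the third side shows which of them is longer. We will see that these
comparisons cannot form a cycle along a derivation, and that they determine
the labels uniquely.

\section{Relations with Long Cycles}\label{sec:long}

The next theorem shows that the tightness assertions in both parts of
Theorem~\ref{upper} depend on the bound $k$.

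\begin{thm}\label{lower}
Let $\Delta$ be a definition of transitive closure with at most $q$ variables
per rule, where $q\ge3$. Assume that $q=3$, or that all predicates of $\Delta$
have arity at most two. Let $m$ be the number of ground atoms that can be formed
from its predicates and two constants, and let
\[
k\ge2^{2^{3mq^2}}.
\]
Then
\begin{enumerate}
\item[(a)] for some $k$-cyclic relation $R$ on a countable set, $\Delta[R]$ is
not tight on its answer set;
\item[(b)] for some $k$-cyclic relation $R$ on a finite set, $\Delta[R]$ is not
tight on some closed set in which the extent of $p$ is $R$.
\end{enumerate}
\end{thm}

If the arities are at most two then $m$ is at most four times the number of
predicates. Hence Theorems~\ref{upper} and~\ref{lower} give:

\begin{cor}
Fix $q\ge3$, and consider the definitions that have arity at most two and at
most $q$ variables per rule, and are tight on their answer sets for all
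$k$-cyclic relations, finite or infinite. The least number of predicates in
such a definition is $\Theta(\log\log k)$.
\end{cor}

With one more argument and one more variable, no restriction on $R$ is needed.
The following program $\Def_\infty$ is an adaptation of stage comparison
\citep{mos74,kol90}, included to show that Theorem~\ref{lower} is sharp. The
atom $\ii{lt}(u,v,y)$ says that $u$ is closer to $y$ than $v$ is.
\[
\begin{array}{l}
\tc(u,y)\lar p(u,y)\\
\tc(u,y)\lar p(u,w),\ii{lt}(w,u,y),\tc(w,y)\\
\ii{lt}(u,v,y)\lar p(u,y),\no p(v,y)\\
\ii{lt}(u,v,y)\lar p(u,w),\no\no\tc(w,y),\no p(v,y),\no g(w,v,y)\\
g(w,v,y)\lar p(v,u),\no\ii{lt}(w,u,y)\\
\lar\ii{lt}(u,u,y)\\
\lar\ii{lt}(u,v,y),\ii{lt}(v,w,y),\no\ii{lt}(u,w,y).
\end{array}
\]

\begin{prop}\label{four}
$\Def_\infty$ is a definition of transitive closure. For every relation $R$ on
a set $C$, the program $\Def_\infty[R]$ is tight on its answer set. If $C$ is
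finite then it is tight on every closed set.
\end{prop}

\begin{cor}
A definition that is tight on its answer set for all relations, finite or
infinite, has a predicate of arity at least three and a rule with at least four
variables. Both bounds are attained by $\Def_\infty$.
\end{cor}

\section{Proofs}\label{sec:proofs}

\subsection{Labellings}

Consider an undirected graph on $C$ without loops. A \emph{labelling} is a
partial function $c$ from pairs of distinct vertices to the residues
modulo~$33$ such that
\begin{enumerate}
\item[(L1)] $c$ is symmetric, and the relation ``$x=y$ or $c(x,y)$ is defined''
is transitive;
\item[(L2)] every edge has the label $0$;
\item[(L3)] if one side of a labelled triangle is an edge, then the labels
$i,j$ of the other two sides satisfy $\|i-j\|\le1$;
\item[(L4)] if a triangle has the labels $i,j,l$ and $\|i-j\|\ge5$, then
$\|l-i\|\le1$ or $\|l-j\|\le1$.
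\end{enumerate}
The constraints in (\ref{label}) say that $s$ is symmetric and that the atoms
$c_i(x,y)$ describe a labelling of it.

A \emph{step} from $x$ to $z$ towards $y$ is a labelled triangle in which
$c(z,y)=c(x,y)-1$, and either $xz$ is an edge or $c(x,y)-c(x,z)\in\{4,5\}$.
A \emph{descent} of length $n$ from $x$ to $y$ is a sequence of $n$ consecutive
steps towards $y$ that begins at $x$ and ends at a neighbour of $y$. If such a
descent exists then $c(x,y)\equiv n$.

\begin{lem}\label{standard}
The function $\ell\bmod33$ is a labelling. For this labelling, whenever
$\ell(x,y)>0$, there is a step from $x$ towards $y$. Every step from $x$ to $z$
towards $y$ satisfies $\ell(z,y)=\ell(x,y)-1$.
\end{lem}

\begin{proof}
Conditions (L1) and (L2) are clear, and (L3) holds because $t_0<t_1<\cdots$.
If two sides of a triangle have levels $i$ and $j\le i-5$, then the length of
the third side is greater than $t_{i-1}-t_{i-5}=t_{i-2}$ and at most
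$t_i+t_{i-3}=t_{i+1}$. So its level is within $1$ of $i$. This gives (L4).

Let $\ell(x,y)=n>0$, and let $d$ be the distance between $x$ and $y$. On a
shortest path from $x$ to $y$, take the vertex $z$ at the distance
$d'=\max(d-t_{n-1},t_{n-5})$ from $x$. Then $t_{n-5}\le d'\le t_{n-4}$. If
$n=1$ then $d-d'=1$, and otherwise $t_{n-2}<d-d'\le t_{n-1}$. Hence
\begin{equation}\label{split}
\ell(z,y)=n-1,\quad\text{and $xz$ is an edge or }\ell(x,z)\in\{n-4,n-5\}.
\end{equation}
This is a step.

Finally, consider any step, and let $i=\ell(x,y)$, $j=\ell(z,y)$. If $j\ne i-1$
then $|i-j|\ge32$. Then $xz$ is not an edge, and $\ell(x,z)$ is within $1$ of
$\max(i,j)$. So it is congruent neither to $i-4$ nor to $i-5$, which is
impossible.
\end{proof}

We call this labelling \emph{standard}. Now take an arbitrary labelling and fix
a vertex $y$. Write $r(x)$ for $c(x,y)$, and $x\to z$ for a step towards $y$.
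For vertices with $\|r(u)-r(w)\|\ge5$, write $u<w$ if
$\|c(u,w)-r(w)\|\le1$. By (L4), exactly one of $u<w$ and $w<u$ holds. By (L3),
it is the former if $u$ is adjacent to $y$. In the rest of this subsection,
intervals of integers stand for the corresponding sets of residues.

\begin{lem}\label{shift}
If $x\to z$, $w\to w'$ and $r(x)-r(w)\in[11,22]$, then $x<w$ iff $z<w'$.
\end{lem}

\begin{proof}
We show first that if $x\to z$ and $\delta=r(x)-r(w)\in[11,28]$, then $x<w$ iff
$z<w$. Both comparisons are defined. If they disagree, we can write
$\{x,z\}=\{u,u'\}$ with $u<w$ and $w<u'$. Subtract $r(w)$ from all labels. Then
\[
c(u,w)\in[-1,1],\qquad c(u',w)\in[\delta-2,\delta+1]\subseteq[9,29].
\]
By (L3), $xz$ is not an edge. So $c(u,u')\in[\delta-5,\delta-4]\subseteq[6,24]$,
and this label differs from $c(u,w)$ by at least $5$. By (L4),
$c(u',w)\in[-2,2]\cup[\delta-6,\delta-3]$, which is a contradiction.

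Since $r(w)-r(z)\in[12,23]$, the same fact applied to the step $w\to w'$ shows
that $w<z$ iff $w'<z$.
\end{proof}

\begin{lem}\label{terminate}
If $C$ is finite then there is no infinite sequence $x_0\to x_1\to\cdots$.
\end{lem}

\begin{proof}
Otherwise there is a periodic one. Its period $N$ is divisible by $33$. By
Lemma~\ref{shift}, the truth value of $x_i<x_{i+11}$ does not depend on $i$.
Put $u_j=x_{11j}$, and let $\lhd$ be $<$ or its converse, chosen so that
$u_j\lhd u_{j+1}$ for all $j$.

Take three terms $u,v,w$ of the sequence $(u_j)$ whose indices are distinct
modulo~$3$. If $u<v<w<u$, then the labels of the triangle $uvw$ are within $1$
of $r(v)$, $r(w)$ and $r(u)$. They differ pairwise by at least $9$, contrary to
(L4). So $\lhd$ is transitive on every such triple.

It follows by induction that $u_j\lhd u_{j+n}$ for every positive $n$ not
divisible by $3$. Indeed, if $n\equiv2\pmod3$ we pass through $u_{j+n-1}$, and
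if $n\equiv1\pmod3$ and $n>1$ we pass through $u_{j+n-2}$. Taking $j=1$ and
$n=N-1$, we get $u_1\lhd u_N=u_0$. This contradicts $u_0\lhd u_1$.
\end{proof}

\begin{lem}\label{wrap}
Let $u$ and $v$ have descents to $y$ of lengths $n$ and $n'>n$.
\begin{enumerate}
\item[(a)] If $n'-n\in[11,22]$ modulo $33$, then $u<v$.
\item[(b)] If $n'-n=33j+\delta$ with $j\ge1$ and $|\delta|\le4$, then
$u\ne v$, the pair $uv$ is not an edge, and $c(u,v)-n'\notin[4,5]$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Advance both descents by $n$ steps. By Lemma~\ref{shift}, the result of the
comparison does not change, and $u$ is replaced by a neighbour of $y$.

(b) Let $w$ be the vertex reached from $v$ after $16$ steps. By (a), $u<w$ and
$w<v$. Hence $c(u,w)-n'\in[-17,-15]$ and $c(v,w)-n'\in[-1,1]$. So $u\ne v$.
By (L3), $uv$ is not an edge, and by (L4),
$c(u,v)-n'\in[-18,-14]\cup[-2,2]$.
\end{proof}

By (b) with $\delta=0$, all descents from $x$ to $y$ have the same length. We
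denote it by $h(x,y)$. Note that we do not yet know that $h$ is symmetric.

\begin{lem}\label{unique}
If there is a descent from $x$ to $y$ for every labelled pair $(x,y)$, then the
labelling is standard.
\end{lem}

\begin{proof}
By (L1) and (L2), all pairs of distinct connected vertices are labelled. It is
enough to prove, by induction on $n$, that a labelled pair has $h(x,y)=n$ iff
it is connected and $\ell(x,y)=n$. For $n=0$ both conditions say that $xy$ is
an edge. Let $n>0$.

\emph{Left to right.} Let the first step of a descent from $x$ to $y$ lead to
$z$. By the induction hypothesis $\ell(z,y)=n-1$, and hence also $h(y,z)=n-1$.
We claim that the distance between $x$ and $z$ is at most $t_{n-4}$. This is
clear if $xz$ is an edge. Otherwise $n'=h(x,z)$ is congruent to $n-4$ or $n-5$.
If $n'>n-4$, then $n'-(n-1)$ is $33j-3$ or $33j-4$ with $j\ge1$.
Lemma~\ref{wrap}(b), applied to the descents from $y$ and from $x$ to $z$, then
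contradicts $c(x,y)\equiv n$. So $n'\le n-4$, and the claim follows from the
induction hypothesis. Consequently the distance between $x$ and $y$ is at most
$t_{n-4}+t_{n-1}=t_n$. The case $\ell(x,y)<n$ is excluded by the induction
hypothesis.

\emph{Right to left.} We use a second induction, on the distance between $x$
and $y$. Let $x'$ follow $x$ on a shortest path to $y$. The two induction
hypotheses give $h(x',y)=\ell(x',y)\in\{n-1,n\}$ and $h(x,y)\ge n$. By (L3),
$h(x,y)-h(x',y)$ is congruent to $-1$, $0$ or $1$. Since $xx'$ is an edge,
Lemma~\ref{wrap}(b) shows that this difference is at most $1$. So $h(x,y)$ is
$n$ or $n+1$. Take $z$ as in (\ref{split}). By the main induction hypothesis,
the pairs $xz$ and $zy$ have their standard labels. If $c(x,y)\equiv n+1$, the
triangle $xyz$ violates (L3) or (L4). Hence $h(x,y)=n$.
\end{proof}

\subsection{The Upper Bounds}

In this subsection, $d(x,y)$ is the length of a shortest nonempty $R$-walk from
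$x$ to $y$, or $\infty$ if there is none.

\begin{proof}[Proof of Theorem~\ref{upper} (Section~\ref{sec:short})]
Let $\Pi_0$ be $\Def_k[R]$ without the rules (\ref{top}). Define a set $X_0$ as
follows. The extent of $p$ is $R$, the number $\nu(x,y)$ is
$\min(H,\lceil\log_2d(x,y)\rceil)$, and $\ii{ok}$ holds for all pairs. The
graph $s$ is given by the last rule of (\ref{near}), its labelling is standard,
and $e$ holds for the labelled pairs. By Lemma~\ref{standard}, $X_0$ is closed
under and supported by $\Pi_0$. The only positive recursion in $\Pi_0$ is
through $e$, and it lowers the level. So $\Pi_0$ is tight on $X_0$, and $X_0$
is an answer set for $\Pi_0$.

\emph{Claim.} Let $X$ be closed under and supported by $\Def_k[R]$. If $X$ is
an answer set, or if $C$ is finite, then $X$ differs from $X_0$ only by
$\tc$-atoms and $f$-atoms.

The extent of $p$ in $X$ is $R$. By induction on $j<H$, we have $\nu(x,y)\le j$
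iff $d(x,y)\le2^j$. Here ``if'' follows from the first two constraints in
(\ref{near}), and ``only if'' from the fact that $\ii{ok}(x,y)$ is supported.
So $X$ agrees with $X_0$ on the predicates in (\ref{near}).

By (\ref{label}), $X$ describes a labelling of $s$. By (\ref{conn}), $e$ holds
exactly for the labelled pairs. We check that all these pairs have descents.
If $X$ is an answer set, delete from it the atoms $e(x,y)$ for the pairs
without a descent. The remaining set is closed under the reduct, so nothing has
been deleted. If $C$ is finite, note that by supportedness every labelled pair
is an edge or admits a step, and apply Lemma~\ref{terminate}. In both cases the
labelling is standard by Lemma~\ref{unique}, and the claim is proved.

The predicates $\tc$ and $f$ occur neither in $\Pi_0$ nor in the scope of
$\ii{not}$. It follows that $\Def_k[R]$ has exactly one answer set: the least
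extension of $X_0$ by $\tc$-atoms and $f$-atoms that is closed under
(\ref{top}). Since $e\subseteq R^+$, the extents of $\tc$ and $f$ in this set
are contained in $R^+$. Conversely, we derive $\tc(x_0,x_n)$ for every walk
$x_0,\dots,x_n$ by induction on $n\ge1$. Let $i<n$ be the largest index such
that $x_i$ is in the $s$-component of $x_0$. Then $f(x_i,x_n)$ follows by the
third rule of (\ref{top}) if $i=n-1$, and by the fourth rule and the induction
hypothesis otherwise. One of the first two rules now gives $\tc(x_0,x_n)$. So
$\Def_k$ is a definition.

(a) Let $X$ be as in the claim. An infinite sequence of parents in $X$ cannot
enter $X_0$, so it alternates between $\tc$-atoms and $f$-atoms. When it passes
from $\tc(x,y)$ to $f(z,y)$, we have $z=x$ or $(x,z)\in R^+$. When it passes
from $f(x,y)$ to $\tc(z,y)$, the pair $(x,z)$ is an arc between different
$s$-components, which is not $k$-cyclic. We obtain a walk that uses such arcs
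infinitely often, which is impossible if $R$ is $k$-founded. So the program is
tight on $X$. For finite $C$ this applies to every model of the completion, and
by Fages' theorem every such model is the answer set.

(b) In a closed set, the constraints in (\ref{near}) still ensure that
$\nu(x,y)<H$ whenever $d(x,y)\le k$. So $s(x,z)$ and $e(x,z)$ hold for every
arc $(x,z)$ with $x\ne z$, and the body of the last rule of (\ref{top}) is never
satisfied. An infinite sequence of parents would therefore end in an infinite
sequence of $e$-atoms. The set describes a labelling of its own graph $s$, so
this contradicts Lemma~\ref{terminate}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{modular} (Section~\ref{sec:short})]
Let $R$ be the extent of $p$ in $X$. The atoms of $X$ formed from the predicates
of $\Def_k$ are a model of the completion of $\Def_k[R]$. By
Theorem~\ref{upper}(a), the extent of $\tc$ is $R^+$, and $\Def_k$ is tight on
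$X$. In view of (i), an infinite sequence of parents would have to switch
between the rules of $\Pi$ and those of $\Def_k$ infinitely often. It can
switch to $\Pi$ only at a $p$-atom, and back only at a $\tc$-atom. This
contradicts (iii). It remains to apply Fages' theorem.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{four} (Section~\ref{sec:long})]
Let $X$ be an answer set. By minimality, the extent of $\tc$ is contained in
$R^+$. Fix $y$, and write $d(u)$ for $d(u,y)$. We prove by induction on $n$ that
$\tc(u,y)\in X$ if $d(u)=n$, and that
\begin{equation}\label{stage}
\ii{lt}(u,v,y)\in X\quad\text{iff}\quad d(u)<d(v)
\end{equation}
if $\min(d(u),d(v))=n$. The case $n=1$ is immediate. Let $n>1$.

If $d(u)=n$, take a successor $w$ of $u$ with $d(w)=n-1$. The induction
hypothesis gives $\tc(w,y)$ and $\ii{lt}(w,u,y)$, and hence $\tc(u,y)$. If also
$d(v)>n$, it gives $\ii{lt}(w,v',y)$ for all successors $v'$ of $v$. Then
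$g(w,v,y)$ is unsupported, and $\ii{lt}(u,v,y)\in X$. If $d(v)=n\le d(u)$, take
a successor $v'$ of $v$ with $d(v')=n-1$. For every successor $w$ of $u$ we have
$\ii{lt}(w,v',y)\notin X$, and hence $g(w,v,y)\in X$. So $\ii{lt}(u,v,y)$ is
unsupported. This completes the induction.

If $d(u)=d(v)=\infty$ then $\ii{lt}(u,v,y)$ is unsupported as well. So the
extent of $\tc$ is $R^+$, condition (\ref{stage}) always holds, and $g$ is
determined by its rule. Conversely, the same case analysis shows that the set
so described is closed and supported. The only positive recursion is through
$\tc$, and it lowers $d$. So the program is tight on this set, which is
therefore an answer set. In any closed set, this recursion follows a strict
partial order on $C$, and if $C$ is finite it terminates.
\end{proof}

\subsection{The Lower Bound}

Let $\Delta$, $q$, $m$ and $k$ be as in Theorem~\ref{lower}. Note that $m\ge8$,
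because of $p$ and $\tc$. We will construct a strongly connected relation, and
then a subset of its domain that is not strongly connected but retains a
supporting rule for every literal.

A \emph{space} is a set with a function $\theta$ from ordered pairs of distinct
points to $\{1,\dots,k-1\}$ such that
\[
\theta(x,y)+\theta(y,x)=k,\qquad\theta(x,y)+\theta(y,z)+\theta(z,x)\ge k.
\]
Given the first condition, the second is the triangle inequality
$\theta(x,z)\le\theta(x,y)+\theta(y,z)$. We view a space as a directed graph
with weighted arcs. In any such graph, a cycle is \emph{light} if its weight is
less than $k$.

\begin{lem}\label{complete}
\begin{enumerate}
\item[(a)] If two spaces agree on their intersection, then the union of their
graphs has no light cycles.
\item[(b)] If a finite directed graph with positive integer weights has no light
cycles, then its vertices can be made into a space in which $\theta(x,y)$ is at
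most the weight of every arc from $x$ to $y$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) A light cycle with the fewest arcs has at least three vertices. Some three
consecutive vertices lie in the same space, because a vertex that belongs to
only one of the spaces has both its neighbours there. By the triangle
inequality the middle vertex can be omitted, which is a contradiction.

(b) Add an arc of weight $k-1$ for every ordered pair of distinct vertices, and
keep only one lightest arc for each such pair. This creates no light cycles.
Then lower weights by $1$, one at a time, for as long as this leaves them
positive and creates no light cycle. Let $\theta$ be the result. We need only
check that $\theta(x,y)+\theta(y,x)\le k$. This is clear if one of the two
values is $1$. Otherwise each of the two arcs lies on a cycle of weight exactly
$k$. The remainders of these cycles form a closed walk of weight
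$2k-\theta(x,y)-\theta(y,x)$, and this weight is at least $k$.
\end{proof}

Two opposite arcs whose weights add up to $k$ keep their weights in (b). So any
two finite spaces that agree on their intersection extend to a space on their
union. By Fra\"\i ss\'e's theorem \citep[Section~7.1]{hod93}, there is a
countable space $U$ with the \emph{extension property}: for finite spaces
$A\subseteq A'$, every embedding of $A$ into $U$ extends to $A'$. This space is
unique up to isomorphism, and every isomorphism between its finite subspaces
extends to an automorphism. Our amalgams identify no points, so $U\setminus\{a\}$
has the extension property too, and is isomorphic to $U$, for every point $a$.

Let $R$ be the relation $\theta(x,y)=1$ on $U$. If $\theta(x,y)>1$, the
extension property gives a point $z$ with $\theta(x,z)=1$ and
$\theta(z,y)=\theta(x,y)-1$. So there is always a walk of length $\theta(x,y)$
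from $x$ to $y$. Consequently $R$ is $k$-cyclic and $R^+=U\times U$.

Let $X$ be the answer set for $\Pi=\Delta[R]$. Being unique, it is invariant
under the automorphisms of $U$, and hence under isomorphisms between subspaces.
For $D\subseteq U$, let $X|D$ be the set of literals in $X$ with all arguments
in $D$, and let $\Pi|D$ be the set of rules of $\Pi$ with all constants in $D$.
Then $\Pi|D$ is the program $\Delta[R\cap D^2]$ over $D$, and $X|D$ is closed
under it.

The \emph{colour} of a pair $(x,y)$ of distinct points is the set $X|\{x,y\}$
with $x,y$ renamed $1,2$. It depends only on $\theta(x,y)$, and there are at most
$3^m$ colours.

\begin{lem}\label{colours}
Let $\beta:A\to A'$ be a bijection between subsets of $U$ with at least two
points. If $\beta$ preserves colours then it maps $\Pi|A$ onto $\Pi|A'$, and
$X|A$ onto $X|A'$.
\end{lem}

\begin{proof}
The first assertion holds because colours determine $R$. The second is clear
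for literals with at most two distinct arguments. So we may assume that $q=3$.
Since $X$ is supported, its literals have at most three distinct arguments, and
we may assume that $|A|=3$.

Obtain $X'$ from $X$ by replacing $X|A$ with $\beta^{-1}(X|A')$. This affects
only the literals whose set of arguments is $A$, and these occur only in
$\Pi|A$. So $X'$ is closed under $\Pi$, and hence under $\Pi^{X'}$. We will show
that $X'$ is an answer set; it will follow that $X'=X$.

Let $Y\subseteq X'$ be closed under $\Pi^{X'}$. For $a\in A$, put
$D=U\setminus\{a\}$. Since $D$ is isomorphic to $U$, the set $X'|D=X|D$ is the
answer set for $\Pi|D$. By minimality, $Y|D=X'|D$. So every literal in
$X'\setminus Y$ has $A$ as its set of arguments. Now delete
$\beta(X'\setminus Y)$ from $X$. The resulting set is closed under $\Pi^X$: its
restriction to $A'$ is $\beta(Y|A)$, and the deleted literals do not occur
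outside $\Pi|A'$. By the minimality of $X$, nothing has been deleted. So $Y=X'$.
\end{proof}

A \emph{support} of a literal $L\in X$ is a set $A\subseteq U$ of at most $q$
points such that some rule of $\Pi|A$ has the head $L$ and a body satisfied by
$X$. Every literal in $X$ has a support.

Let $\rho$ be a positive integer. A \emph{$\rho$-cut} of a space is a subset $B$
such that $\theta(x,y)>\rho$ whenever $x\in B$ and $y\notin B$. A
\emph{$\rho$-path} is a path without repeated points whose arcs have weights at
most $\rho$. There is a $\rho$-cut containing $x$ but not $y$ iff there is no
$\rho$-path from $x$ to $y$. We call $\rho$ \emph{good} if, whenever
$\theta(x,y)>\rho$, every literal in $X$ whose set of arguments is $\{x,y\}$ has
a support containing no $\rho$-path from $x$ to $y$.

\begin{lem}\label{good}
Some $\rho\le k-2$ is good.
\end{lem}

\begin{proof}
Put $N=4^{mq^2}$. The assumption on $k$ implies $k>2^{q^2}q^N$. Suppose that
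none of the numbers $q^0,\dots,q^N$ is good. For each $j\le N$, choose
$x_j,y_j,L_j$ showing that $q^j$ is not good, and a support $A_j$ of $L_j$.
Number the points of $A_j$ by $1,2,\dots$, beginning with $x_j,y_j$.

The function $\theta$ takes fewer than $q^2$ values on $A_j$. So we can choose
$\sigma\in\{2^iq^N:0\le i<q^2\}$ such that none of these values lies in
$(\sigma,2\sigma]$. Write $s\prec t$ if $\theta(s,t)\le\sigma$. This relation on
$A_j$ is asymmetric because $2\sigma<k$, and it is transitive by the triangle
inequality and the choice of $\sigma$. Since $A_j$ contains a $q^j$-path from
$1$ to $2$, we have $1\prec2$.

The \emph{pattern} of $j$ consists of $|A_j|$, the literal $L_j$, the colours of
the pairs in $A_j$, the number $\sigma$, and the order $\prec$, all expressed in
terms of the numbering. The number of patterns is at most
\[
q\cdot2m\cdot3^{mq^2/2}\cdot q^2\cdot3^{q^2/2}\le N.
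\]
So some $i<j$ have the same pattern. Let $v$ and $w$ be the weight functions of
$A_i$ and $A_j$, viewed on the same set of numbers, and let $\rho=q^i$. Then
$v(1,2)>\rho$ and $w(1,2)>q\rho$.

We combine $v$ and $w$ into a new weight function $u$. Let $I$ be the set of
pairs $(s,t)$ with $s\prec t$, other than those for which both $s\preceq1$ and
$2\preceq t$. For $(s,t)\in I$ put
\[
u(s,t)=\max(v(s,t),w(s,t)),\qquad u(t,s)=k-u(s,t).
\]
On all other pairs let $u$ agree with $v$. In particular, $u(1,2)=v(1,2)$.

Let us check that $u$ defines a space. A directed triangle can have smaller
weight under $u$ than under $v$ only if it contains an arc $(t,s)$ with
$(s,t)\in I$. For such a triangle, with the third point $r$, we need
\[
u(s,t)\le u(s,r)+u(r,t).
\]
The left-hand side is at most $\sigma$. Unless $s\prec r\prec t$, one of the
terms on the right exceeds $\sigma$. If $s\prec r\prec t$, then $(s,r)$ and
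$(r,t)$ belong to $I$, and the inequality follows from those for $v$ and $w$.

Embed this space into $U$ so that $1,2$ go to $x_i,y_i$. Every pair takes its
weights from $v$ or from $w$, and these give it the same colour. By
Lemma~\ref{colours}, the image is a support of $L_i$. By the choice of $L_i$,
there is a $\rho$-path from $1$ to $2$ under $u$. It is increasing with respect
to $\prec$, and it has at least two arcs because $u(1,2)>\rho$. So all its arcs
belong to $I$, and their $w$-weights are at most $\rho$ as well. Hence
$w(1,2)\le(q-1)\rho$, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}(a) (Section~\ref{sec:long})]
Take a good $\rho\le k-2$. Let $D$ be a finite subspace of $U$ with a $\rho$-cut
$B$, and let $L\in X|D$. We claim that $D$ can be enlarged to a finite subspace
that contains a support of $L$ and has a $\rho$-cut whose intersection with $D$
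is $B$.

Let $F$ be the set of arguments of $L$. If $|F|>2$ then $q=3$, and $F$ itself is
a support. Otherwise, there is a support $A$ of $L$ with a $\rho$-cut $B'$ such
that $B'\cap F=B\cap F$. Indeed, if $F\subseteq B$ or $F\cap B=\emptyset$, we can
take any support, with $B'=A$ or $B'=\emptyset$. In the remaining case we use the
fact that $\rho$ is good.

Replace $A$ by an abstract copy that meets $D$ exactly in $F$. The union of the
graphs of $D$ and $A$ has no light cycles by Lemma~\ref{complete}(a), and all its
arcs leaving $B\cup B'$ have weights greater than $\rho$. Add an arc of weight
$k-\rho-1$ from every point outside $B\cup B'$ to every point inside. A cycle
that uses a new arc must also leave $B\cup B'$, so it is not light.
Lemma~\ref{complete}(b) gives a space that extends $D$ and $A$, and in which
$B\cup B'$ is a $\rho$-cut. Embed it into $U$, keeping $D$ fixed. By invariance,
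the image of $A$ is a support of $L$. The claim is proved.

Start with $D=\{x,y\}$ and $B=\{x\}$, where $\theta(x,y)=k-1$. Apply the claim
repeatedly, so that every literal that appears is eventually treated. In the
limit we obtain a subspace $D^*$ such that $X|D^*$ is closed under and supported
by $\Pi|D^*$, and a $\rho$-cut of $D^*$ containing $x$ but not $y$. No arc of
$R$ within $D^*$ leaves the cut, so $y$ is not reachable from $x$ in $D^*$. Yet
$\tc(x,y)\in X|D^*$. Since $\Delta$ is a definition, $X|D^*$ is not an answer
set for $\Pi|D^*$. By Fages' theorem, $\Pi|D^*$ is not tight on $X|D^*$. Hence
$\Pi$ is not tight on $X$.
\end{proof}

For part (b) we use the following case of a theorem of
\citet[Theorem~3.2]{her00}. Let $\mathcal F$ be a finite set of finite
structures in a finite relational language. Call a structure
\emph{$\mathcal F$-free} if no member of $\mathcal F$ has a homomorphism into
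it. Let $A$ be a finite substructure of an $\mathcal F$-free structure $M$, and
let $\varphi$ be a partial automorphism of $A$ that extends to an automorphism
of $M$. Then $\varphi$ extends to an automorphism of some finite
$\mathcal F$-free extension of $A$.

\begin{proof}[Proof of Theorem~\ref{lower}(b) (Section~\ref{sec:long})]
By the proof of (a), there is an infinite sequence of parents in $X$. The
automorphisms of $U$ have finitely many orbits on literals. So some $L\in X$ has
an ancestor $\alpha(L)$, where $\alpha$ is an automorphism. Choose a finite
subspace $A$ such that $\alpha(L)$ is an ancestor of $L$ relative to $\Pi|A$ and
$X|A$. Let $\varphi$ be the restriction of $\alpha$ to the arguments of $L$.

Regard the weights $1,\dots,k-1$ as binary relation symbols, and let
$\mathcal F$ consist of the light cycles, including loops. The theorem quoted
above gives a finite weighted graph $G\supseteq A$ without light cycles, and an
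automorphism $\psi$ of $G$ that extends $\varphi$.

We enlarge $G$ in two stages. First, for each of its arcs $(x,y)$ of weight $1$,
add a path from $y$ to $x$ with $k-1$ arcs of weight $1$ and new inner vertices.
Second, for any distinct vertices $x,y$ with no arc of weight $1$ from $x$ to
$y$, add an arc of weight $k-2$ from $y$ to $x$. Neither stage creates a light
cycle. Apply Lemma~\ref{complete}(b). In the resulting space, $\theta(x,y)=1$
exactly when the enlarged graph has an arc of weight $1$ from $x$ to $y$. So the
relation $\theta=1$ is $k$-cyclic. Let $\eta$ embed this space into $U$, and let
$D$ be its image.

For every $n\ge0$, the restriction of $\eta\psi^n$ to $A$ is an embedding of
spaces. By invariance, $\eta\psi^{n+1}(L)$ is an ancestor of $\eta\psi^n(L)$
relative to $\Pi|D$ and $X|D$. So $\Delta[R\cap D^2]$ is not tight on the closed
set $X|D$, in which the extent of $p$ is $R\cap D^2$.
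\end{proof}

\section{Conclusion}

Transitive closure can be defined tightly for a much wider class of relations
than the well-founded ones, with the same arity, the same number of variables
and the same number of answer sets as in the usual definition. For finite
undirected graphs, and for finite directed graphs in which every arc on a cycle
lies on a cycle of length at most $k$, the completion of $\Def_k$ has no
unintended models. We have not tried to minimize the constant $33$, and we make
no claim about the performance of solvers on this program.

Among definitions that are correct for all relations, the dependence on $k$ can
be removed only by increasing both the arity and the number of variables. The
proof uses correctness on infinite relations, and the finite set in
Theorem~\ref{lower}(b) is closed but need not be supported. We have therefore
not settled whether some schematic program with binary predicates, or with three
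variables, has a completion whose unique model gives the transitive closure of
every \emph{finite} directed graph.

\end{document}
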